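# ON THE LIMITING ERROR OF SAMPLE DISTRIBUTIONS IN TOPOLOGICAL SPACES

Claude

*Autonomous unpublished manuscript*

## 0. Summary

Let $\mu_n$ be the sample distribution of $n$ independent observations with law $\mu$. Varadarajan (1958) proved that, in a metric space, $\mu_n\Longrightarrow\mu$ has probability one when $\mu$ has separable support and probability zero otherwise. We find the corresponding criterion for $\tau$-additive measures, and so for all Radon measures, on an arbitrary completely regular space. We also compute the error when the criterion fails. Write
$$\Delta=\sup_{F\text{ closed}}\Big\{\limsup_{n\to\infty}\mu_n(F)-\mu(F)\Big\},$$
so that weak convergence means $\Delta=0$. Our main result is as follows (the terms are explained in section 1).

*Let $\mu$ be a $\tau$-additive Borel probability on a completely regular space $X$, and let $1-\theta$ be the mass of its largest countably determined part. Realize the observations as the coordinates of $X^{\mathbb N}$. Then $\Delta\le\theta$ with probability one, and $\Delta=\theta$ with outer probability one. In particular, $\mu_n\Longrightarrow\mu$ almost surely if and only if $\mu$ is countably determined.*

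This holds for the ordinary product measure and also for its $\tau$-additive extension, which may have more null sets. It holds for dependent observations too, provided that they obey the strong law on each Borel set and that each has, given all the others, a density with respect to $\mu$. On a metric space $\Delta=\theta$ almost surely for every Borel probability, and Varadarajan's theorem is recovered. Outer probability cannot be avoided in general, since the event of convergence need not be measurable.

On compact spaces the subject belongs to the theory of uniform distribution. Hlawka (1956) treated the metrizable case. The existence of even one sequence with $\mu_n\Longrightarrow\mu$ has been studied by Niederreiter (1972), Losert (1978), Plebanek (2000), Fremlin (2003, §491) and Bogachev and Lukintsova (2007). The closest work is that of Mercourakis (1996), who showed that the countably determined measures of Pol (1982) admit such sequences. Sufficiency in our criterion is the familiar strong law argument, and we claim no novelty for it. Necessity and the exact value of the error are, as far as we know, new. Talagrand (1987) and van Handel (2013) proved related converses for convergence that is uniform over a class of functions. No uniformity is assumed here.

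## 1. Definitions and remarks

Throughout, $X$ is a completely regular Hausdorff space, $\mathcal B$ is its Borel $\sigma$-field and $\mu$ is a probability on $\mathcal B$. A Borel probability is *$\tau$-additive* if the measure of the union of any upward directed family of open sets is the supremum of their measures. Except in Theorem 4, $\mu$ is assumed $\tau$-additive.

We use two standard facts (Bogachev, 2007, §§7.2, 7.6, 8.2; Fremlin, 2003, §417).

(T1) A $\tau$-additive Borel probability on a completely regular space is inner regular with respect to closed sets. A sequence of Borel probabilities converges to it against all bounded continuous functions if and only if, on every closed set, the upper limit of the sequence is at most its value.

(T2) The product of finitely or countably many $\tau$-additive Borel probabilities has a unique $\tau$-additive extension to the Borel sets of the product space. For two factors, the measure of the section of a Borel set is a Borel function of the other variable, and Fubini's theorem holds in both orders.

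In (T2), every open set is, up to a null set, a countable union of basic open boxes. Hence every Borel set differs by a null set from a member of the product $\sigma$-field.

Call $B\in\mathcal B$ *determined* if there is a countable family $\mathcal D\subset\mathcal B$ such that, for every open $U$, the members of $\mathcal D$ contained in $U$ cover almost all of $B\cap U$. Null sets are determined, and so are Borel subsets and countable unions of determined sets. There is therefore a determined set $X_d$ of greatest measure, and it contains almost all of every other determined set. Put
$$\theta=\theta(\mu)=1-\mu(X_d).$$
The measure is *countably determined* if $\theta=0$. By (T1) this agrees with the usual definition, which asks for a countable family of closed sets approximating every open set from within in measure.

Given a countable family $\mathcal A\subset\mathcal B$, the *envelope* of $C\in\mathcal B$ is the Borel set
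$$\widehat C=X\setminus\bigcup\{A\in\mathcal A:\mu(A\cap C)=0\}.$$
It increases with $C$ and decreases when $\mathcal A$ is enlarged.

Let $\Omega=X^{\mathbb N}$. For $w=(w_1,w_2,\dots)\in\Omega$ put $\mu_n^w=n^{-1}\sum_{i\le n}\delta_{w_i}$, and define $\Delta(w)$ as in the summary. By (T1), the set $E=\{w:\mu_n^w\Longrightarrow\mu\}$ equals $\{\Delta=0\}$.

A *law* is a probability $P$ on a $\sigma$-field $\mathcal S$ of $\Omega$, of one of two kinds. In the first, $\mathcal S$ is the product $\sigma$-field. In the second, $\mathcal S$ is the Borel $\sigma$-field and $P$ is $\tau$-additive. A subset of $\Omega$ has *outer probability one* if it meets every $S\in\mathcal S$ with $P(S)>0$.

Separating the $i$-th coordinate, write $\Omega=X\times Y_i$, and let $P_i$ be the marginal of $P$ on $Y_i$. The measure $\mu\times P_i$ on $\mathcal S$ is the ordinary product for a law of the first kind, and the extension in (T2) for a law of the second kind. We consider two conditions.

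(L) For each $A\in\mathcal B$, $\mu_n^w(A)\to\mu(A)$ for $P$-almost every $w$.

(D) For each $i$, $P$ is absolutely continuous with respect to $\mu\times P_i$.

Both hold for the product measure $\mu^{\mathbb N}$ and for its $\tau$-additive extension, where $P=\mu\times P_i$. They also hold for the law, of the first kind, of a stationary ergodic Markov chain with marginal $\mu$ and a transition density with respect to $\mu$. In that case (L) is the ergodic theorem, and (D) holds because the first $i+1$ terms have a joint density and the later terms depend on them only through the last.

Finally, every $S\in\mathcal S$ of positive probability contains an $S'\in\mathcal S$ of positive probability with the following property.

(C) If, for every $k$, some point of $S'$ has the same first $k$ coordinates as $w$, then $w\in S'$.

For a law of the second kind, take $S'$ closed. For a law of the first kind, cover $\Omega\setminus S$ by countably many finite-dimensional cylinders of total probability less than one, and let $S'$ be the complement of their union.

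## 2. Theorems

The first theorem involves no sampling. It says that a single closed set of small measure can have an envelope filling nearly all of $X\setminus X_d$.

**Theorem 1:** *For every countable $\mathcal A\subset\mathcal B$ and every $\varepsilon>0$ there is a closed set $F$ with $\mu(F)<\varepsilon$ and $\mu(\widehat F)>\theta-\varepsilon$.*

*Proof:* Put $D=X\setminus X_d$ and
$$g(\eta)=\sup\{\mu(D\cap\widehat F):F\text{ closed},\ \mu(F)<\eta\},\qquad g_0=\lim_{\eta\downarrow0}g(\eta).$$
It suffices to show that $g_0=\mu(D)$. Suppose that $g_0<\mu(D)$. We shall find a determined subset of $D$ of positive measure, contrary to the choice of $X_d$.

*Step 1.* Choose closed sets $F_k$ with $\mu(F_k)<2^{-k}$ and $\mu(D\cap\widehat F_k)>g_0-2^{-k}$. Let $R=\limsup_k\widehat F_k$, so that $\mu(D\cap R)\ge g_0$.

If $F$ is closed and $\mu(F)<2^{-m}$, then each set $F\cup F_{m+1}\cup\dots\cup F_l$ is closed and has measure less than $2^{1-m}$. Its envelope contains the envelopes of its terms. Letting $l\to\infty$ gives
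$$\mu\big(D\cap(\widehat F\cup R)\big)\le g(2^{1-m}).$$
Taking $F$ empty and letting $m\to\infty$ shows that $\mu(D\cap R)=g_0$. Thus $D'=D\setminus R$ has positive measure, and $\mu(D'\cap\widehat F)\le g(2^{1-m})-g_0$ whenever $F$ is closed and $\mu(F)<2^{-m}$. Hence
$$\mu(D'\cap\widehat F)\to0\quad\text{as }\mu(F)\to0,\ F\text{ closed}.\tag{1}$$

*Step 2.* In this step, relations between sets are understood up to null sets. Let $\mathcal G$ be the $\sigma$-field generated by $\mathcal A$. For $C\in\mathcal B$, let $s(C)\in\mathcal G$ be the set where the conditional probability $\mu(C\mid\mathcal G)$ is positive. Then
$$C\subset s(C)\subset\widehat C,\qquad s(C\cap G)=s(C)\cap G\quad(G\in\mathcal G),$$
and $s$ preserves countable unions. Call a Borel set $B$ of positive measure *flat* if each of its Borel subsets has the form $B\cap G$ with $G\in\mathcal G$. We claim that $D'$ contains a flat set.

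Suppose it does not. We use the halving argument of Maharam (1942). Let $B\subset D'$ have positive measure, and let $G\in\mathcal G$ be a subset of $s(B)$ of positive measure. The set $B\cap G$ has positive measure and is not flat. So it has a Borel subset $B'$ different from $B\cap G\cap s(B')$. With $B''=(B\cap G)\setminus B'$, the set $G'=s(B')\cap s(B'')\subset G$ therefore has positive measure. The sets $B'\cap G'$ and $B''\cap G'$ partition $B\cap G'$, and $s$ maps each of them to $G'$. Keep one whose measure is at most $\mu(B\cap G')/2$.

A maximal disjoint family of such sets $G'$ is countable and exhausts $s(B)$. The union of the pieces kept is a set $B_1\subset B$ with $s(B_1)=s(B)$ and $\mu(B_1)\le\mu(B)/2$.

Starting from $D'$ and repeating, we get sets $B_k$ with $\mu(B_k)\le2^{-k}$ and $s(B_k)\supset D'$. By (T1), $B_k$ is almost the union of an increasing sequence of closed subsets. One of these, say $F$, satisfies
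$$\mu(D'\cap\widehat F)\ge\mu(D'\cap s(F))>\mu(D')/2.$$
For large $k$ this contradicts (1), and the claim follows.

*Step 3.* Let $B\subset D'$ be flat. Since $\mathcal G$ is countably generated, (T1) provides a countable family $\mathcal K$ of closed subsets of $B$ that approximates every Borel subset of $B$ in measure. Let
$$\mathcal A'=\{A\cap K:A\in\mathcal A,\ K\in\mathcal K\}.$$

Take an open set $V$ and $\delta>0$. By (1) there is $\eta\in(0,\delta)$ such that $\mu(B\cap\widehat F)<\delta$ for all closed $F$ with $\mu(F)<\eta$. Choose $K\in\mathcal K$ with $\mu(K\,\triangle\,(B\cap V))<\eta$, and apply this to the closed set $F=K\setminus V$. The sets $A\cap K$ with $A\in\mathcal A$ and $\mu((A\cap K)\setminus V)=0$ cover $K\setminus\widehat F$. They therefore cover $B\cap V$ except for measure $2\delta$. As $\delta$ is arbitrary,
$$\text{the sets }W\in\mathcal A'\text{ with }\mu(W\setminus V)=0\text{ cover almost all of }B\cap V.\tag{2}$$

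For $W\in\mathcal A'$, let $W^*$ be the closed set of points all of whose neighbourhoods meet $W$ in positive measure. By $\tau$-additivity, $\mu(W\setminus W^*)=0$. Also, $\mu(W\setminus V)=0$ implies $W^*\subset\overline V$.

Now let $U$ be open. By regularity of $X$ and $\tau$-additivity, there are countably many open sets $V_j$ with $\overline V_j\subset U$ that cover almost all of $U$. Applying (2) to each $V_j$ shows that the sets $W^*$ contained in $U$ cover almost all of $B\cap U$. So $B$ is determined, which is the required contradiction. ∎

Two lemmas connect envelopes with samples. For $T\subset X\times Y_i$ write $T_x=\{y:(x,y)\in T\}$ and $T^y=\{x:(x,y)\in T\}$.

**Lemma 1:** *Let $P$ be a law, $i\ge1$ and $T\in\mathcal S$. There is a countable $\mathcal A\subset\mathcal B$ such that, for each $C\in\mathcal B$ and $P_i$-almost every $y$,*
$$\mu(T^y\cap C)=0\quad\text{implies}\quad\mu(T^y\cap\widehat C)=0.$$
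*The same is then true of any larger countable family.*

*Proof:* Write $\nu=P_i$. Changing $T$ by a $\mu\times\nu$-null set changes almost every section by a null set. We may thus assume that $T\in\mathcal B\otimes\mathcal H$, where the $\sigma$-field $\mathcal H$ is generated by a countable algebra $\mathcal H_0$ of measurable subsets of $Y_i$. Let $\mathcal A$ consist of the sets
$$A_H=\{x:\nu(T_x\cap H)>\nu(H)/2\},\qquad H\in\mathcal H_0 .$$

Given $C$, put $G=\{y:\mu(T^y\cap C)=0\}$. Then $G\in\mathcal H$, and $T\cap(C\times G)$ is null.

Suppose that $\nu(T_x\cap G)>0$. Approximating $T_x\cap G\in\mathcal H$ by members of $\mathcal H_0$, we find $H\in\mathcal H_0$ with
$$\nu(T_x\cap G\cap H)>\nu(H)/2 .$$
Then $x\in A_H$. Moreover $G$ fills more than half of $H$, so $\nu(T_z\cap G)>0$ for every $z\in A_H$. Since $T\cap(C\times G)$ is null, it follows that $\mu(A_H\cap C)=0$. Hence $x\notin\widehat C$.

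We have shown that $\nu(T_x\cap G)=0$ for every $x\in\widehat C$. By Fubini's theorem, $\mu(T^y\cap\widehat C)=0$ for almost every $y\in G$. The last assertion holds because enlarging $\mathcal A$ shrinks $\widehat C$. ∎

The next lemma moves infinitely many observations from envelopes into the sets themselves, without leaving a prescribed event.

**Lemma 2:** *Let $P$ satisfy (D), and let $S\in\mathcal S$ have positive probability. There are a subset $S'\in\mathcal S$ of $S$ with $P(S')>0$ and a countable $\mathcal A\subset\mathcal B$ with the following property. For any Borel sets $C_1,C_2,\dots$ and almost every $w\in S'$, there is $w'\in S$ such that*
$$w'_i\in C_i\quad\text{for every }i\text{ with }w_i\in\widehat C_i .$$

*Proof:* Choose $S'\subset S$ of positive probability satisfying (C). Let $p_i$ be a density of $P$ with respect to $\mu\times P_i$, and put $T_i=S'\cap\{p_i>0\}$. Let $\mathcal A$ be the union of the families given by Lemma 1 for the sets $T_i$. Write $y_i(w)$ for $w$ with its $i$-th coordinate deleted.

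Given the $C_i$, let $Z_0$ be the set of $w\in S'$ such that, for some $i$,
$$w_i\in\widehat C_i\quad\text{and}\quad\mu\big(T_i^{\,y_i(w)}\cap C_i\big)=0 .$$
For fixed $i$, the points of $T_i$ with this property form a $\mu\times P_i$-null set, by Lemma 1 and Fubini's theorem. Also $P(S'\setminus T_i)=0$. So $P(Z_0)=0$.

Define inductively
$$Z_{k+1}=Z_k\cup\bigcup_i\Big\{w:\ \mu\big((Z_k\cap\{p_i>0\})^{y_i(w)}\big)>0\Big\}.$$
If $P(Z_k)=0$, then $Z_k\cap\{p_i>0\}$ is $\mu\times P_i$-null, so $P_i$-almost all of its sections are null. Thus $P(Z_{k+1})=0$. It follows that $Z=\bigcup_kZ_k$ is null.

Let $w\in S'\setminus Z$ and $w_i\in\widehat C_i$, and write $y=y_i(w)$. Since $w\notin Z_0$, the set $T_i^y\cap C_i$ has positive measure. Since $w\notin Z_{k+1}$, almost none of its points $z$ satisfy $(z,y)\in Z_k$, and this holds for every $k$. We can therefore replace $w_i$ by a point of $C_i$ and remain in $S'\setminus Z$.

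Starting from any $w\in S'\setminus Z$, do this for $i=1,2,\dots$ in turn, passing over the indices with $w_i\notin\widehat C_i$. Each coordinate is changed at most once. The resulting sequence $w'$ agrees, on each initial segment, with some point of $S'$. By (C), $w'\in S'$. ∎

We come to the main theorem.

**Theorem 2:** *Let $\mu$ be a $\tau$-additive Borel probability on a completely regular space, and let $P$ be a law of either kind satisfying (L).*

*(a) Almost surely, $\Delta\le\theta$.*

*Suppose that $P$ also satisfies (D).*

*(b) For each $\varepsilon>0$, with outer probability one there is a closed set $F$ such that*
$$\mu(F)<\varepsilon\quad\text{and}\quad\liminf_{n\to\infty}\mu_n^w(F)>\theta-\varepsilon .$$

*(c) With outer probability one, $\Delta=\theta$.*

*Thus, under (L) and (D), the event $E$ is almost sure if $\mu$ is countably determined, and otherwise contains no measurable set of positive probability.*

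*Proof:* (a) Let $\mathcal D$ be a countable family showing that $X_d$ is determined. By (L), for almost every $w$ we have $\mu_n^w(A)\to\mu(A)$ for all finite unions $A$ of members of $\mathcal D$. For such $w$ and any open $U$,
$$\liminf_n\mu_n^w(U)\ge\mu\Big(\bigcup\{A\in\mathcal D:A\subset U\}\Big)\ge\mu(U\cap X_d)\ge\mu(U)-\theta .$$
Taking complements gives $\Delta(w)\le\theta$.

(b) Let $P(S)>0$, and take $S'$ and $\mathcal A$ from Lemma 2. Choose $F$ by Theorem 1 for this $\mathcal A$, and let $C_i=F$ for all $i$. By (L), there is $w\in S'$ to which Lemma 2 applies and for which $\mu_n^w(\widehat F)\to\mu(\widehat F)$. The corresponding $w'\in S$ satisfies $\mu_n^{w'}(F)\ge\mu_n^w(\widehat F)$ for every $n$. Hence
$$\liminf_n\mu_n^{w'}(F)\ge\mu(\widehat F)>\theta-\varepsilon .$$

(c) Let $P(S)>0$. By (a), we may remove a null set and assume that $\Delta\le\theta$ on $S$. Take $S'$ and $\mathcal A$ from Lemma 2. By Theorem 1, choose closed sets $F_m$ with
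$$\mu(F_m)<1/m,\qquad\mu(\widehat F_m)>\theta-1/m .$$
Let $m(2),m(3),\dots$ take each positive integer value infinitely often. Put $C_1=F_1$, and $C_i=F_{m(k)}$ for $(k-1)!<i\le k!$.

Choose $w\in S'$ to which Lemma 2 applies and for which $\mu_n^w(\widehat F_m)\to\mu(\widehat F_m)$ for every $m$. The corresponding $w'\in S$ satisfies
$$\mu_{k!}^{w'}(F_m)\ge\mu_{k!}^{w}(\widehat F_m)-1/k\qquad\text{whenever }m(k)=m .$$
So $\limsup_n\mu_n^{w'}(F_m)-\mu(F_m)>\theta-2/m$ for every $m$. Therefore $\Delta(w')=\theta$. ∎

By (b), when $\theta>0$ it does not help to pass to a subsequence of sample sizes, even one that depends on the sample. For independent observations we obtain the following criterion and zero-one law.

**Theorem 3:** *For a $\tau$-additive Borel probability $\mu$ on a completely regular space, the following are equivalent.*

*(i) $\mu$ is countably determined.*

*(ii) $\mu_n^w\Longrightarrow\mu$ almost surely under every law satisfying (L).*

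*(iii) $\mu_n^w\Longrightarrow\mu$ almost surely under $\mu^{\mathbb N}$.*

*(iv) $\mu_n^w\Longrightarrow\mu$ on some Borel set of positive measure for the $\tau$-additive extension of $\mu^{\mathbb N}$.*

*For either product measure, the inner and the outer probability of $E$ are each zero or one.*

*Proof:* Theorem 2(a) shows that (i) implies (ii). Clearly (ii) implies (iii), and (iii) implies (iv). Theorem 2(c) shows that (iv) implies (i). The assertion about inner probability is also contained in Theorem 2.

For outer probability, let $H$ be a measurable hull of $E$. We may alter it by a null set so that it lies in the product $\sigma$-field. Finite permutations of the coordinates preserve both $E$ and the measure, so they preserve $H$ up to null sets. The theorem of Hewitt and Savage (1955) gives $P(H)\in\{0,1\}$. ∎

In metric spaces $\tau$-additivity is not needed, and outer probability can be replaced by probability. The proof is a quantitative form of Varadarajan's argument.

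**Theorem 4:** *Let $\mu$ be any Borel probability on a metric space $X$, and let $P$ be a law of the first kind satisfying (L). Then $1-\theta$ is the largest measure of a separable Borel set, and $\Delta=\theta$ almost surely.*

*Proof:* Let $X_0$ be the closed set of points all of whose neighbourhoods have positive measure. For each $r>0$, an $r$-separated subset of $X_0$ yields disjoint balls of positive measure and so is countable. Thus $X_0$ is separable. A countable base of $X_0$ shows that it is determined. Every separable Borel subset of $X\setminus X_0$ is covered by countably many null balls, and is null.

Let $B$ be determined by $\mathcal D$. Choose a point in each non-empty member of $\mathcal D$, and let $F$ be the closure of the set of these points. The open set $X\setminus F$ contains no non-empty member of $\mathcal D$, so $\mu(B\setminus F)=0$. Since $F$ is separable, $\mu(B\setminus X_0)=0$. Hence $\theta=1-\mu(X_0)$, and the first assertion follows.

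The proof of Theorem 2(a) did not use $\tau$-additivity, so $\Delta\le\theta$ almost surely. For the reverse inequality, let $H_k=\{x:d(x,X_0)\ge1/k\}$, with $H_k=X$ if $X_0$ is empty. The closure $F$ of the set of sample points lying in $H_k$ is a separable subset of $H_k$, and so is null. But $\mu_n^w(F)=\mu_n^w(H_k)\to\mu(H_k)$ almost surely. Since $\mu(H_k)\uparrow\theta$, we get $\Delta\ge\theta$ almost surely. ∎

Here $1-\theta$ is the number $\lambda$ of Varadarajan (1958, section 3). The question raised there is whether it can be less than one. By the theorem of Marczewski and Sikorski (1948), this is possible exactly when a real-valued measurable cardinal exists.

## 3. Concluding remarks and an unsolved problem

Outside metric spaces, measures with $\theta>0$ need no special axioms. If $B$ is determined by $\mathcal D$, then every open set, and hence every Borel set, agrees almost everywhere on $B$ with a set in the $\sigma$-field generated by $\mathcal D$. So $L^1(\mu|_B)$ is separable.

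Now let $\mu$ be Haar measure on $\{0,1\}^\kappa$ or on $\mathbb T^\kappa$, where $\kappa$ is uncountable and $\mathbb T=\mathbb R/\mathbb Z$. Each Borel set $B$ agrees almost everywhere with a set depending on countably many coordinates. If $\mu(B)>0$, the remaining coordinates make $L^1(\mu|_B)$ non-separable. Thus $\theta=1$. Two examples built on these measures show the limits of Theorem 2.

*The event $E$ need not be measurable.* Let $X=\{0,1\}^{\omega_1}$, and let $P$ be Haar measure on $\Omega$. Regard a point of $\Omega$ as an array with $\omega_1$ columns. It lies in $E$ exactly when every pattern on finitely many columns occurs with the correct limiting frequency.

Haar measure is completion regular (Halmos, 1950, §64). So a Borel set $S$ of positive probability contains a set of positive probability that depends only on the columns before some countable ordinal. Choose these columns within that set and with all frequencies correct. Fill in the others by transfinite induction. At each stage there are only countably many frequency conditions, and a column of fair coin tosses satisfies them almost surely. The resulting array lies in $S\cap E$.

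Thus $E$ has outer probability one, while its inner probability is zero by Theorem 2. The trace of $P$ on $E$ even gives independent observations whose sample distributions converge at every point. This is why the necessity statements are made on the whole sequence space.

*Condition (D) cannot be replaced by $k$-wise independence.* Let $X=\mathbb T^{\omega_1}$ and $k\ge2$. Choose $g\in X$ whose coordinates, together with $1$, are rationally independent. With $(\eta_0,\dots,\eta_{k-1})$ distributed according to Haar measure on $X^k$, put
$$\xi_i=\eta_0+i\eta_1+\dots+i^{k-1}\eta_{k-1}+i^kg .$$
A non-singular integer Vandermonde matrix defines a surjective endomorphism of $X^k$. Hence any $k$ of the $\xi_i$ are independent with law $\mu$. The joint law is Radon, and it satisfies (L) by the strong law for pairwise independent variables (Etemadi, 1981).

A non-trivial character evaluated at $\xi_i$ is the exponential of a polynomial in $i$ with irrational leading coefficient. By the theorem of Weyl (1916), its averages tend to zero. Therefore $\mu_n\Longrightarrow\mu$ for all values of the $\eta_j$, although $\theta=1$.

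For independent observations, Theorem 3 leaves three possibilities: $E$ is almost sure, or null, or has inner probability zero and outer probability one. The third occurs on $\{0,1\}^{\omega_1}$. The second occurs on $\{0,1\}^\kappa$ when $\kappa$ exceeds the continuum, for then two columns of any array coincide and $E$ is empty. We have characterized the first possibility, but we do not know how to separate the other two. Which Radon measures that are not countably determined give $E$ outer probability one?
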